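# Incremental BP with Hard Decimation Attains the Test-Channel Distortion in LDGM Quantization under the Density-Evolution Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantizers based on low-density generator-matrix (LDGM) codes are designed with density evolution (DE) conditions. These guarantee accurate belief propagation (BP) marginals only if all earlier decimation steps used exact ones. We prove that the same conditions control a quantizer that uses BP marginals throughout. The result covers binary and $2^K$-ary constructions with bounded degrees, a bounded distortion measure and a finite test-channel parameter. The quantizer fixes one bit at a time, in random order, to a value drawn from its BP marginal. It then makes one outward BP sweep of depth $L$ and refits the messages at the border of the sweep. Suppose that the DE conditions hold, the EXIT curve has finite slope, and $C\log\log n\le L\le c\log n$. Then the mean distortion is within $e^{-\Omega(L)}$ of the test-channel value, and the relative entropy of the output with respect to the ideal distribution is at most $ne^{-\Omega(L)}$ on average. Thus $n(\log n)^{O(1)}$ operations suffice. Without the slope assumption, both bounds hold with an arbitrarily small extra loss per symbol, once the encoder replaces a small fraction of the factor nodes by dummy trees.

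## I. Introduction

LDGM-based quantizers come very close to the theoretical limits in simulations. For mean-square error (MSE) quantization, for instance, a shaping loss of 0.0423 dB is reported in [2]. The encoder alternates message passing with *decimation* steps that fix information bits [3]–[5]. The codes can be analyzed under optimal encoding [4], and successive encoding can be analyzed for polar codes because their marginals are exact [6]. The marginals of an LDGM quantizer are only approximate, and every decision changes the problem from which the later ones are computed.

The usual remedy, going back to [7], is to study an ideal process that decimates according to exact marginals. Wang, He and Jiang [1] made this rigorous for LDGM quantization. Their ideal process, the *true probabilistic quantizer* (TPQ), has the distortion $D_0(t)$ of a test channel with parameter $t$. Under two conditions that can be checked by DE, they show that the BP marginal at a given step is asymptotically exact, provided that all earlier steps followed the TPQ. They leave open the effect of the errors on the *BP probabilistic quantizer* (BPPQ), which is the one that can be run. Their analysis therefore gives no distortion bound for it.

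The two obvious ways of closing this gap are insufficient. Adding up the errors shows at best that the relative entropy of the TPQ with respect to the BPPQ is $o(n)$. That still allows the BPPQ to succeed with probability only $e^{-o(n)}$. Coupling the two quantizers bit by bit calls for a bound on the sum of the absolute influences of a bit, whereas DE controls only the sum of their squares.

Rigorous results exist in related settings. For erasure quantization and XORSAT, BP reduces to the propagation of forced values, and decimation is well understood [8], [9]. A threshold for BP-guided decimation has recently been characterized for the antiferromagnetic Potts model [10]. Gradual Gaussian observations, in place of hard decisions, have been used for dense spin glasses [11] and for the Ising model on a regular tree [12]. For the latter, the sharp threshold for local constructions is given in [13]. There is also a quantum sampler for sparse linear constraints that reaches the reconstruction threshold [14]. To our knowledge, no distortion bound for hard decimation at finite $t$ has been derived from the conditions of [1].

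This paper gives such a bound, for bounded degrees and a bounded distortion measure. We analyze the BPPQ with an incremental way of computing the BP marginals.

- If the DE conditions hold and the extrinsic information transfer (EXIT) curve has finite slope, the distortion tends to $D_0(t)$ with $n(\log n)^{O(1)}$ operations. The relative entropy of the *actual* output with respect to the ideal one is $o(n)$ (Theorem 8).
- Under the DE conditions alone, a small modification inside the encoder brings the distortion arbitrarily close to $D_0(t)$ (Theorem 9).

The proof does not try to keep the two quantizers synchronized. It compares their laws on thin subtrees, and shows that this is enough to keep BP stable in the actual process. We borrow three ideas: the description of BP states by single-bit marginals [15], the view of successive conditioning as a martingale of measures [16], and the link between revealing bits and squared covariances [17].

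Section II describes the codes and the DE conditions, and Section III the quantizer. Section IV contains the analysis, Section V removes the slope assumption, and Section VI concludes. Three proofs are deferred to the Appendix.

*Notational conventions:* The length of a path is its number of factor nodes, and $\operatorname{dist}$ is the resulting distance. The neighborhood $\mathcal N_i^{(r)}$ consists of the variable $i$, the factor nodes adjacent to a variable at distance less than $r$ from $i$, and all their neighbors. Logarithms are natural, $H$ is entropy and $\mathrm{KL}$ is relative entropy. The constants $C$ and $c$, and those in $O(\cdot)$, may depend on the source coding problem, on $t$, on the degree distribution and, in Section V, on $\epsilon$. They never depend on $n$, $L$ or the step.

## II. Problem Formulation and the DE Conditions

### A. The Code and Its Factor Graph

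Consider a symmetric source coding problem [1, Definition 1] with i.i.d. source symbols $y_1,\dots,y_n$ and a reconstruction alphabet that is an abelian group of size $2^K$. Assume $0\le d(u,y)\le d_{\max}$ and fix $0<t<\infty$. The test channel is $p(u\mid y)\propto e^{-td(u,y)}$, and its mean distortion is $D_0(t)$. This includes Hamming distortion and $2^K$-ary MSE quantization.

The information bits $\mathbf b$ are mapped to $\mathbf c=\mathbf b\mathbf G\oplus\mathbf a$, and then to $u_j=\phi(\tilde{\mathbf c}_j)\oplus\delta_j$. Here $\tilde{\mathbf c}_j$ is the $j$-th group of $K$ bits and $\phi$ is a fixed bijection. The sequences $\mathbf a$ and $\boldsymbol\delta$ are uniform, independent of the source and known to both sides. We write $d(\mathbf u,\mathbf y)=\frac1n\sum_jd(u_j,y_j)$.

Every row of $\mathbf G$ has weight $d_{\mathsf b}\ge2$. The $K$ columns of a symbol have a common positive weight, called its *type*. There are finitely many types, and each occurs in a fixed positive fraction of the symbols, up to an error of $O(1)$ symbols. Subject to this, $\mathbf G$ is uniform.

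Put $x_i=(-1)^{b_i}$. The factor graph has one variable for each bit and one factor node for each symbol. The factor node has a socket for each 1 in its $K$ columns. Let $\Delta$ bound all degrees. Node $j$ carries the following function of its socket values:
$$\psi_j(x)=2^K\,p(u_j(x)\mid y_j).$$
Once $\mathbf a$ is fixed, the TPQ samples from
$$P(x)=Z^{-1}\prod_j\psi_j(x).\tag{1}$$

Given the graph, the $\psi_j$ are independent, with laws depending only on the type. With $\beta=td_{\max}$, they have two properties.

- **(F1)** $e^{-\beta}\le\psi\le e^{\beta}$, and the average of $\psi$ over its arguments is 1.
- **(F2)** Negating one argument does not change the law of $\psi$, since this amounts to flipping a bit of $\mathbf a$.

In particular, $\mathrm E[\psi(x)]=1$ for every $x$.

The graph can be generated by pairing sockets uniformly at random and conditioning on no variable meeting a column twice. For bounded degrees, that event has probability bounded away from zero. We therefore estimate all failure probabilities under the unconditioned pairing.

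### B. The Reference Tree

DE describes BP on the following random tree. The root variable has $d_{\mathsf b}$ child factor nodes, and every other variable has $d_{\mathsf b}-1$. Independently for each factor node, its type and the socket facing its parent have the limiting law of a uniformly chosen factor socket. Its other sockets lead to new variables.

Each variable has an independent uniform bit $x_v$ and an independent uniform time $T_v\in[0,1]$. Given these, the $\psi_f$ are independent, with their original laws reweighted by $\psi_f(x)$. This is the local structure of the TPQ ensemble [1, Proposition 3 and Section V-C].

A *subtree* $U$ is a connected acyclic subgraph that contains at least one variable and all neighbors of each of its factor nodes. Let $|U|$ be its number of variables. On a finite subtree of the reference tree, $(x,\psi)$ has density
$$2^{-|U|}\prod_{f\in U}\psi_f(x)\tag{2}$$
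with respect to counting measure and the original laws of the $\psi_f$.

At time $\theta$, called $I_{\mathsf b}$ in [1], a variable is *decimated* if $T_v\le\theta$. The *data* are the tree, the functions $\psi_f$, the set of decimated variables and their bits. The root is always treated as undecimated.

Let $I^-_\ell(\theta)$ be the mutual information between the root bit and the data within distance $\ell$. Define $I^+_\ell(\theta)$ in the same way, with all bits at distance $\ell$ revealed as well. Both are polynomials in $\theta$. As $\ell$ grows, the first increases and the second decreases. Their limits $I^-$ and $I^+$ are the lower and upper BP EXIT curves.

**Definition 1.** The *DE conditions* are
$$I^+(0)=0,\qquad I^-(\theta)=I^+(\theta)\quad\text{for all }\theta\in[0,1].\tag{3}$$
The common curve $I(\theta)$ has *finite slope* if $\liminf_{s\downarrow0}\,(I(\theta+s)-I(\theta))/s<\infty$ for every $\theta\in[0,1)$.

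Conditions (3) are the hypotheses of [1, Theorem 20], and we assume them from now on. Finite slope is the analogue of the strict monotonicity required for erasure quantization in [1, Theorem 24].

By the first condition, the root bit is independent of its adjacent functions $\psi_f$. Hence almost every $\psi$ is *balanced*: its average remains 1 when any one argument is fixed.

## III. The Incremental BP Quantizer

### A. Marginals, Messages and Beliefs

Let $N$ be the number of variables. A *state* is a vector $m\in[-1,1]^N$, where $m_v=\pm1$ exactly when $v$ is decimated. Put $\tau_v(x)=(1+m_vx)/2$.

For each factor node $f$, hold the decimated neighbors at their values. There are unique numbers $h_{v\to f}$, one for each other neighbor, such that
$$\tau_f(x)\propto\psi_f(x)\exp\Big(\sum_vh_{v\to f}x_v\Big)\tag{4}$$
has the means $m_v$. Indeed, the mean map of this exponential family is a diffeomorphism onto the open cube. We call the computation of these numbers *refitting* $f$.

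Let $\hat h_{f\to v}$ be the message, expressed as half a log-likelihood ratio, that the sum-product rule computes at $f$ from the other neighbors. Then $|\hat h_{f\to v}|\le\beta$ and $\operatorname{artanh}m_v=h_{v\to f}+\hat h_{f\to v}$. Define the *residual* of an undecimated variable by
$$z_v=\operatorname{artanh}m_v-\sum_{f\ni v}\hat h_{f\to v}.$$
It follows that
$$h_{v\to f}=z_v+\sum_{f'\ni v,\ f'\ne f}\hat h_{f'\to v}.\tag{5}$$
Thus every state is an exact BP fixed point for the priors $e^{z_vx_v}$. The residuals are the errors in the BP equations of the original problem.

The *belief* $\tau_U$ on a subtree $U$ is the Markov field on $U$ with marginals $\tau_f$ and $\tau_v$. Beliefs on nested subtrees are consistent. With the decimated variables held fixed, (4) and (5) give
$$\tau_U(x)\propto\prod_{f\in U}\psi_f(x)\prod_{v\in U}e^{g_vx_v},\qquad g_v=z_v+\sum_{f\ni v,\ f\notin U}\hat h_{f\to v}.\tag{6}$$
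At $m=0$, all messages and residuals vanish because the functions are balanced. The belief $\tau_U$ then equals (2).

### B. The Quantization Algorithm

The algorithm has one parameter, the depth $L$.

1. Remove one factor node from every cycle of length at most $8L$, by a rule depending only on the graph. Every $\mathcal N_i^{(4L)}$ is now a tree.
2. Set $m\Leftarrow0$ and draw independent uniform times $T_i\in[0,1]$.
3. For each variable $i$, in order of increasing $T_i$, make one *step*:
   - Draw $\sigma\in\{\pm1\}$ with mean $m_i$.
   - With $\mathcal N=\mathcal N_i^{(L)}$, set $m_v\Leftarrow\mathrm E_{\tau_{\mathcal N}}[x_v\mid x_i=\sigma]$ for all $v\in\mathcal N$. Leave the other marginals unchanged.
4. Output $x=m$.

The update is one ordinary sum-product sweep outward from $i$, with the priors $e^{z_vx_v}$. A factor node outside $\mathcal N$ but adjacent to it is a *border node*. It has exactly one neighbor in $\mathcal N$, at distance $L$ from $i$, and it is refitted after the sweep.

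This is the BPPQ of [1], with the sweep and the refit in place of parallel BP iterations. The source sequence is never adjusted. We work with real arithmetic and count a refit, which is a convex problem of bounded dimension, as one operation. The total cost is then $n\Delta^{O(L)}$.

For later use, put $\Phi_f=\mathrm E_{\tau_f}[\ln\psi_f]-\mathrm{KL}(\tau_f\,\|\prod_{v\in f}\tau_v)$. A prime on $m$, $z$, $\hat h$ or $\tau$ denotes its value after a step.

**Proposition 1.** Suppose that all $|z_v|\le1$ before a step.

1. $\tau'_{\mathcal N}=\tau_{\mathcal N}(\cdot\mid x_i=\sigma)$, and $\mathrm E[m'_v]=m_v$ for all $v$.
2. If $v$ remains undecimated, then $z'_v-z_v=-\sum_f(\hat h'_{f\to v}-\hat h_{f\to v})$, where the sum is over the border nodes adjacent to $v$.
3. Let $f$ be a border node and $v$ its neighbor in $\mathcal N$. The messages from $f$ to undecimated variables, the finite values of $\ln\tau_f(x\mid x_v)$, and $\Phi_f$ each change by
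$$\alpha(m'_v-m_v)+O\big((m'_v-m_v)^2\big),$$
with a coefficient $\alpha=O(1)$ that does not depend on $\sigma$.

*Proof:* Conditioning (6) on $x_i$ leaves a law of the same form, with the same fields $g_v$. This law is Markov and its factor marginals have the form (4). By uniqueness it is the new belief, which gives 1).

In particular, $g_v$ is unchanged for $v\in\mathcal N$, while $m_v$ is unchanged for $v\notin\mathcal N$. Factor nodes that are neither in $\mathcal N$ nor on the border keep their messages. This gives 2).

By (6), every undecimated variable has $|\operatorname{artanh}m_v|\le1+\Delta\beta$ both before and after the step. The quantities in 3) are smooth in $(m,\psi)$ on the compact set given by this bound and (F1). Taylor's theorem gives 3). ∎

### C. Outline of the Analysis

Without truncation, every belief on a tree would be a martingale starting from (2). The output would then have the same local law as that of the TPQ. We prove two implications and join them by a stopping-time argument.

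First, as long as the changes reaching the borders are small, the beliefs on subtrees of moderate size are martingales up to a factor $1+o(1)$.

Second, the influence carried by a path can be bounded by the belief average of a function on a tube of *constant* width around that path. A few such tubes form a subtree of moderate size. High moments of the influences in the actual process can therefore be computed on the reference tree. They turn out to be so small that no border change is large anywhere in the graph.

## IV. Asymptotic Analysis of the Distortion

### A. Path Weights

Let $\pi=(v_0,f_1,v_1,\dots,f_r,v_r)$ be a path with $r\ge1$. Let $\mathcal T_\pi$ be the subtree formed by $f_1,\dots,f_r$ and all other factor nodes at the *inner* variables $v_1,\dots,v_{r-1}$. The variables of $\mathcal T_\pi$ off the path are its *side* variables.

Given fields $z_v\in[-1,1]$ at the inner variables and means $\mu_v\in[-1,1]$ at the side variables, define the $2\times2$ matrix
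$$M_\pi(x_{v_0},x_{v_r})=\sum\ \prod_{f\in\mathcal T_\pi}\psi_f(x)\prod_{v\text{ inner}}e^{z_vx_v}\prod_{v\text{ side}}(1+\mu_vx_v),$$
where the sum is over all other bits. The *weight* of $\pi$ is
$$\kappa_\pi=|\det M_\pi|/\|M_\pi\|^2\le1,$$
where $\|\cdot\|$ is the sum of the entries. We set $\kappa_\pi=0$ if one of $v_1,\dots,v_r$ is decimated, and $\kappa_\pi=1$ if $r=0$.

In a state of the quantizer, the $z_v$ are the residuals. For a side variable $v$ attached to $f\in\mathcal T_\pi$, we take $\mu_v=\tanh h_{v\to f}$, or $\mu_v=m_v$ if $v$ is decimated.

**Proposition 2.** There are $C_1\ge1$ and $\rho<1$, depending only on $\beta$ and $\Delta$, with the following properties.

1. For a concatenation of paths, $C_1^{-1}\kappa_\pi^2\kappa_{\tilde\pi}^2\le\kappa_{\pi\tilde\pi}^2\le C_1\kappa_\pi^2\kappa_{\tilde\pi}^2$.
2. Suppose that no variable of $\pi$ is decimated and that $|g|,|\tilde g|\le1+\Delta\beta$. Under the law proportional to $e^{gx}M_\pi(x,\tilde x)e^{\tilde g\tilde x}$, the ratio of $|\operatorname{Cov}(x,\tilde x)|$ and $\kappa_\pi$ is bounded in both directions: $c\kappa_\pi\le|\operatorname{Cov}(x,\tilde x)|\le C\kappa_\pi$.
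3. $\kappa_\pi\le C\rho^r$.

*Proof:* See Appendix A. ∎

### B. Path Weights in Terms of DE Results

The *branch* of a non-root variable $v$ is the subtree formed by $v$ and its descendants within distance $\ell$. On the reference tree, let $\mu_v^-$ be the mean of $x_v$ given the data in this branch. Let $\mu_v^+$ be its mean given also the bits at depth $\ell$ of the branch. Let $\mu_v^\infty$ be the martingale limit of $\mu^-_v$ as $\ell\to\infty$.

Define
$$a_r(\theta)=\mathrm E\sum_\pi\kappa_\pi^2 .$$
The sum is over the descending paths of length $r$ from a non-root variable. The weights use $z=0$ and the side means $\mu^\infty$ at time $\theta$.

**Proposition 3.** Under the DE conditions:

1. $\mathrm E|\mu_v^+-\mu_v^-|$ and $\mathrm E|\mu_v^\infty-\mu_v^-|$ tend to zero as $\ell\to\infty$, uniformly in $\theta$.
2. $a_r(\theta)\le C_1$ for all $r$ and $\theta$.
3. If the EXIT curve has finite slope, there is an $r_0$ such that $C_1a_{r_0}(\theta)\le1/8$ for all $\theta$.

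*Proof:* See Appendix B. ∎

Fix a length $r_0\ge1$, and call a descending path of this length from a non-root variable a *block*. The *tube* of a block $\pi$ is $\mathcal T_\pi$ together with the branches of its side variables. It contains no child factor node of the last variable of $\pi$.

For a block, $\kappa_\pi^2$ is Lipschitz in the fields and side means, with respect to the sum of their absolute changes. Let $C_2=C_2(r_0)$ be a Lipschitz constant. Let $\kappa_\pi^-$ be the weight with $z=0$ and side means $\mu^-$. Put $\eta=\Delta^{-2r_0}/(8C_1)$ and
$$F_\pi=C_1\big((\kappa_\pi^-)^2+\eta\big)\exp\Big(\frac{C_2e^{2\beta}}{\eta}\sum_{v\text{ side}}|\mu_v^+-\mu_v^-|\Big).\tag{7}$$

Given the functions $\psi_f$ and the set of decimated variables, $F_\pi$ is a function of the bits in the tube. The same formulas define it in any rooted tree-like part of the factor graph, provided that no factor node of the tube has been removed.

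**Proposition 4.** For every $r_0$ there are $\ell\ge1$ and $z_0>0$ such that the following hold.

1. On the reference tree, for every $\theta$ and every non-root variable $v$,
$$\mathrm E\Big[\sum_{\text{blocks }\pi\text{ from }v}F_\pi\,\Big|\,x_v\Big]\le C_1a_{r_0}(\theta)+\tfrac14.\tag{8}$$
2. In any state with all $|z_v|\le z_0$, a block whose tube is present satisfies
$$C_1\kappa_\pi^2\le\exp(\mathrm E_\tau[\ln F_\pi]),\tag{9}$$
where $\tau$ is the belief on the tube.

*Proof:* By (F2), changing $x_v$ amounts to negating that argument in the child functions of $v$. This only swaps the rows of $M_\pi$, so the left side of (8) does not depend on $x_v$.

There are at most $\Delta^{2r_0}$ blocks from $v$, and the exponent in (7) is bounded independently of $\ell$. By part 1) of Proposition 3, the left side of (8) converges uniformly in $\theta$, as $\ell\to\infty$, to a limit of at most $C_1a_{r_0}(\theta)+1/8$. This fixes $\ell$.

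For 2), take an undecimated side variable $v$ attached to $f\in\mathcal T_\pi$. Reweight the belief on its branch by $e^{-\hat h_{f\to v}x_v}$. The resulting law is at most $e^{2\beta}$ times the belief, and under it $x_v$ has mean $\mu_v$. By (6), the mean of $x_v$ under this law, given the bits at depth $\ell$, is $\mu_v^++O(z_0)$. Hence
$$|\mu_v-\mu_v^-|\le e^{2\beta}\,\mathrm E_\tau|\mu_v^+-\mu_v^-|+O(z_0).$$
For a decimated $v$ the left side is zero.

Let $Y=C_2e^{2\beta}\sum_v\mathrm E_\tau|\mu_v^+-\mu_v^-|$. If $z_0$ is small enough, then
$$\kappa_\pi^2\le(\kappa_\pi^-)^2+\eta+Y\le\big((\kappa_\pi^-)^2+\eta\big)e^{Y/\eta}.$$
The weight $\kappa_\pi^-$ depends only on decimated bits, so it is constant under $\tau$. This proves (9). ∎

For the rest of this section, assume finite slope. Take $r_0$ from Proposition 3 and $\ell$ from Proposition 4, so that the right side of (8) is at most $1/2$. Put
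$$\lambda=\max(\rho^2,2^{-1/r_0})<1,\qquad A=\lambda^{-L/20}.$$
Choose $C_0$ large and $c_0\le1$ small, and restrict $L$ to
$$C_0\ln\ln n\le L\le c_0\ln n.\tag{10}$$
With a suitable choice, $A\ge(\ln n)^8$, and every neighborhood of depth $7L$ has $O(n^{1/20})$ sockets. We take $n$ large from now on.

### C. Beliefs on Subtrees of Moderate Size

In a given state, let $\gamma(i,v)=\max_\sigma|m'_v-m_v|$ be the largest change at $v$ if $i$ is decimated next. It vanishes when $\operatorname{dist}(i,v)>L$. Otherwise,
$$m'_v-m_v=\frac{\sigma\operatorname{Cov}_\tau(x_i,x_v)}{1+\sigma m_i}.$$
This is zero if a variable on the path $\pi$ from $v$ to $i$ is decimated. When all $|z_v|\le1$, (6) and Proposition 2 therefore give
$$\gamma(i,v)\le C\kappa_\pi.\tag{11}$$

Let $i_k$ be the variable decimated in step $k$, and let $\gamma_k$ refer to the state before that step.

**Definition 2.** Step $k$ is *good* if the following hold for every $v$.

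- **(G1)** $|z_v|\le A^{-8}$ before the step, if $v$ is undecimated.
- **(G2)** $\sum_{i\text{ undecimated}}\lambda^{-\operatorname{dist}(i,v)}\gamma_k(i,v)^2\le A$.
- **(G3)** $\sum_{l\le k}\lambda^{-\operatorname{dist}(i_l,v)}\gamma_l(i_l,v)^2\le A^2$.

The *stopped process* halts just before the first step that is not good.

Goodness is decided before $\sigma$ is drawn. Since $\lambda^L=A^{-20}$, the steps made by the stopped process satisfy
$$\sum_k\gamma_k(i_k,v)^2\le A^2,\qquad\sum_{k:\ \operatorname{dist}(i_k,v)=L}\gamma_k(i_k,v)^2\le A^{-18}.\tag{12}$$

**Proposition 5.** Condition on the graph, the functions $\psi_f$ and the times. Let $U\subseteq\mathcal N_o^{(2L)}$, for some variable $o$, be a subtree with $|U|\le A$. Let $\tau_U^k$ be its belief after $k$ steps of the stopped process, held constant once the process halts. Then, for all $k$ and $x$,
$$\mathrm E[\tau_U^k(x)]=\big(1+O(A^{-6})\big)\,2^{-|U|}\prod_{f\in U}\psi_f(x).\tag{13}$$

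*Proof:* Consider a good step at $i$ and an $x$ with $\tau_U(x)>0$. If $U$ does not meet $\mathcal N=\mathcal N_i^{(L)}$, its belief is unchanged. Otherwise both lie in the tree $\mathcal N_o^{(4L)}$, so $U_0=U\cap\mathcal N$ is a subtree. We have
$$\tau_U(x)=\tau_{U_0}(x)\prod_{f\in U\setminus U_0}\tau_f(x\mid x_{v(f)}),$$
where $v(f)$ is the neighbor of $f$ nearest to $U_0$.

In the product, only the terms of border nodes change. Let $R_\sigma$ be the ratio of the new product to the old one. Let $S$ be the sum of $\gamma(i,v)$ over those $v\in U$ with $\operatorname{dist}(i,v)=L$. By (12), $S\le A^{-8}$. Proposition 1 then gives
$$R_\sigma=1+O(S),\qquad\sum_\sigma\tau_i(\sigma)R_\sigma=1+O(S^2).$$

Let $v_*$ be the variable of $U_0$ nearest to $i$. By part 1) of Proposition 1, Bayes' rule and the Markov property,
$$\frac{\mathrm E[\tau'_U(x)]}{\tau_U(x)}=\sum_\sigma\tau_{\mathcal N}(x_i=\sigma\mid x_{v_*})\,R_\sigma .$$
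Moreover,
$$\tau_{\mathcal N}(x_i=\sigma\mid x_{v_*})=\tau_i(\sigma)\frac{\tau'_{v_*}(x_{v_*})}{\tau_{v_*}(x_{v_*})}=\tau_i(\sigma)\big(1+O(\gamma(i,v_*))\big).$$
Both distributions of $\sigma$ sum to one. The expected ratio is thus $1+\xi$, where
$$|\xi|\le C\big(\gamma(i,v_*)S+S^2\big)\le C\sum_{\tilde v,v\in U}\gamma(i,\tilde v)\gamma(i,v)\,\mathbf 1[\operatorname{dist}(i,v)=L].$$

Put $\xi=0$ once $\tau_U(x)=0$ or the process has halted. By the Cauchy–Schwarz inequality and (12),
$$\sum_k|\xi_k|\le C|U|^2\cdot A\cdot A^{-9}\le CA^{-6}.$$
Finally, $\tau_U^k(x)/\prod_{l\le k}(1+\xi_l)$ is a nonnegative martingale starting from (2). This gives (13). ∎

### D. Stability of the Actual Process

Let $\mathcal E$ be the event that every neighborhood of depth $7L$ in the original graph contains at most one cycle, and that at most $\sqrt n$ factor nodes are removed.

Exploring one such neighborhood takes $O(n^{1/20})$ pairings, and each closes a cycle with probability $O(n^{-19/20})$. It thus contains a cycle with probability $O(n^{-9/10})$, and more than one with probability $O(n^{-9/5})$. A union bound and Markov's inequality give $\Pr[\mathcal E^c]=O(n^{-2/5})$.

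Let $W_o^{(r)}(\theta)$ be the sum of $\kappa_\pi^2$ over the paths of length $r$ from $o$, in the state of the quantizer at time $\theta$. Set it to zero unless $\mathcal E$ holds, all steps up to time $\theta$ are good, and this state satisfies (G1).

**Proposition 6.** Let $q=\lceil\ln n\rceil$. For every $o$, $\theta$ and $r\le L$,
$$\mathrm E\big[W_o^{(r)}(\theta)^q\big]\le(CqL\lambda^r)^q.$$

*Proof:* See Appendix C. ∎

**Proposition 7.** With probability $1-O(n^{-2/5})$, the event $\mathcal E$ holds and every step is good.

*Proof:* We bound the three ways in which a first bad step can occur.

*(G1) fails.* By Proposition 1, a good step at $i$ changes $z_v$ by a sum of at most $\Delta$ terms of the form
$$\alpha(m'_{\tilde v}-m_{\tilde v})+O(\gamma(i,\tilde v)^2),$$
where $\operatorname{dist}(v,\tilde v)\le1$ and $\operatorname{dist}(i,\tilde v)=L$. By (12), the second-order terms add up to $O(A^{-18})$. The first-order terms form a martingale. Its increments have predictable bounds whose squares add up to $O(A^{-18})$. Azuma's inequality shows that $|z_v|>A^{-8}$ at the halting time with probability at most $2e^{-cA^2}$.

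*(G1) holds and (G2) fails.* Except with probability $O(1/n)$, no two times are within $n^{-3}$ of each other. The state before each step is then the state at some $\theta\in n^{-3}\mathbb Z$. By Proposition 6,
$$\Pr\big[W_o^{(r)}(\theta)>A^{3/4}\lambda^r\big]\le(CqLA^{-3/4})^q,$$
which is smaller than any fixed power of $1/n$. Take a union bound over $o$, $r$ and these $\theta$. Outside the exceptional events and on $\mathcal E$, inequality (11) bounds the sum in (G2) by $C(L+1)A^{3/4}\le A$.

*(G1) and (G2) hold and (G3) fails.* Here we reveal the order one step at a time, so that $i_k$ is uniform among the undecimated variables. Let $X_k$ be the $k$-th term in (G3). Replace it by zero unless the earlier steps are good and step $k$ satisfies (G1) and (G2). Then
$$0\le X_k\le A,\qquad\mathrm E[X_k\mid\text{past}]\le\frac{A}{N-k+1}.$$
Since $e^s\le1+2s$ on $[0,1]$, we get $\mathrm E\exp(\sum_kX_k/A)\le(eN)^2$. Hence $\Pr[\sum_kX_k>A^2]\le(eN)^2e^{-A}$.

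As $N=O(n)$ and $A\ge(\ln n)^8$, the first and third bounds remain negligible after summing over $v$. ∎

### E. The Distortion and the Output Distribution

Let $Q$ be the law of the output given the code and the source sequence.

**Theorem 8.** In the setting of Section II, suppose that the DE conditions hold and that the EXIT curve has finite slope. There are $C_0,c_0,c_1>0$ such that, for all large $n$ and all $L$ satisfying (10),
$$\big|\mathrm E[d(\mathbf u,\mathbf y)]-D_0(t)\big|\le e^{-c_1L},\tag{14}$$
$$\mathrm E[\mathrm{KL}(Q\,\|\,P)]\le ne^{-c_1L}.\tag{15}$$
With probability $1-O(n^{-2/5})$, at most $\sqrt n$ factor nodes are removed and all residuals are at most $e^{-c_1L}$ in absolute value at every step. For $L=\lceil C_0\ln\ln n\rceil$, the algorithm uses $n(\log n)^{O(1)}$ operations.

*Proof:* The last two claims follow from Proposition 7 and Section III-B.

Apply Proposition 5 to the subtree formed by a single remaining factor node $j$. Under (2), $u_j$ has the law $p(\cdot\mid y_j)$. If the process does not halt, its final belief is the point mass at the output. The removed nodes are chosen independently of $\mathbf y$. The left side of (14) is therefore $O(A^{-6}+n^{-2/5})$, which is at most $e^{-c_1L}$ for a small $c_1$.

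For (15), consider the following function of the state on the graph used by the algorithm:
$$\mathcal F(m)=\sum_vH(\tau_v)+\sum_f\Phi_f .$$
It is always $O(n)$. It starts at $N\ln2$ and ends at $\sum_f\ln\psi_f(x)$.

In a good step at $i$, the terms belonging to $\mathcal N$ add up to $H(\tau_{\mathcal N})+\mathrm E_{\tau_{\mathcal N}}\sum_{f\in\mathcal N}\ln\psi_f$. By the chain rule, their expected decrease is exactly $H(\tau_i)$. By Proposition 1, a border node with neighbor $v\in\mathcal N$ contributes an expected change of $O(\gamma(i,v)^2)$. No other term changes. Summing over the steps, and using (12) and Proposition 7, gives
$$\mathrm E\Big[\sum_kH(\tau_{i_k})+\sum_f\ln\psi_f(x)-N\ln2\Big]=O(nA^{-18}+n^{3/5}),\tag{16}$$
where $\tau_{i_k}$ is the marginal used in step $k$.

Let $\tilde P$ and $\tilde Z$ be defined by (1) on the graph used by the algorithm. Let $\tilde Q$ be the output law given also the times. Then $H(\tilde Q)$ is the conditional mean of $\sum_kH(\tau_{i_k})$, and
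$$\mathrm{KL}(\tilde Q\,\|\,\tilde P)=\ln\tilde Z-H(\tilde Q)-\mathrm E_{\tilde Q}\sum_f\ln\psi_f .$$
Given the graph, $\mathrm E\ln\tilde Z\le\ln\mathrm E\tilde Z=N\ln2$. By (16), the mean of this relative entropy is $O(nA^{-18}+n^{3/5})$.

Each removed node changes $\ln P(x)$ by at most $2\beta$. Averaging over the times can only decrease the relative entropy. This proves (15). ∎

**Remark 1.** The direction of (15) is the useful one for an algorithm. An event of $P$-probability at most $e^{-sn}$ has $Q$-probability at most $(\mathrm{KL}(Q\|P)+\ln2)/(sn)$.

**Remark 2.** Of the independent functions $\psi_f$, the proof of (15) uses only (F1) and (F2). It therefore applies to other models on these random graphs whenever their reference trees satisfy (3) with finite slope. Examples are diluted $p$-spin glasses with bounded symmetric couplings, and NAE-SAT with random signs at positive temperature.

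## V. Extension to EXIT Curves without Finite Slope

A design pushed to the limit of the DE conditions may have an EXIT curve with vertical tangents, where $a_r(\theta)$ need not decay. The encoder can restore the decay without changing the message densities that appear in DE.

Fix $0<\epsilon<1$. Choose $r_0$ so that
$$(1-\epsilon)^{r_0}\big(C_1^2+\tfrac14\big)\le\tfrac12,\tag{17}$$
and take $\ell$ from Proposition 4.

After the short cycles have been broken, *cut* each factor node independently with probability $\epsilon$. To every variable socket that led to a cut node, attach an independent *dummy tree*. This consists of a child factor node and its descendants up to distance $\ell+1$ from the variable, shaped as in the reference tree. Its functions are drawn from their original laws, that is, from fresh source symbols and dithers.

Run the rest of the algorithm on this graph and discard the dummy bits. The code and the decoder are unchanged, and all decisions are still hard ones.

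**Theorem 9.** In the setting of Section II, suppose that the DE conditions hold. For every $\epsilon\in(0,1)$ there are $C_0,c_0,c_1>0$ such that, for all large $n$ and all $L$ satisfying (10), the modified quantizer has
$$\big|\mathrm E[d(\mathbf u,\mathbf y)]-D_0(t)\big|\le\epsilon d_{\max}+e^{-c_1L},$$
$$\mathrm E[\mathrm{KL}(Q\,\|\,P)]\le n\big(2\beta\epsilon+e^{-c_1L}\big).$$
For fixed $\epsilon$ and $L=\lceil C_0\ln\ln n\rceil$, it uses $n(\log n)^{O(1)}$ operations.

*Proof:* Define $\lambda$ and $A$ as before, using the new $r_0$. The new graph has $O(n)$ nodes, degrees at most $\Delta$, balanced functions and no short cycles. Propositions 1, 2 and 5 apply to it as they stand, and so does part 2) of Proposition 4.

For an original variable $o$, let $W_o^{(r)}$ count only paths through original, uncut factor nodes. The tube of a block on such a path has the same law as before. Wherever it meets a cut node, the dummy tree supplies an independent continuation of the required depth.

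In Appendix C, mark the factor nodes of the reference tree as cut independently with probability $\epsilon$. A block is now counted only if its $r_0$ factor nodes are unmarked, an event independent of $F_\pi$. The bound (8) is thus multiplied by $(1-\epsilon)^{r_0}$. By part 2) of Proposition 3 and (17), the result is at most $1/2$. This bound is the only use of finite slope in Appendix C, so Proposition 6 remains true.

Now take a path from an arbitrary variable $v$, and let $o$ be the original variable nearest to $v$. The path either stays inside one dummy tree, or consists of at most $\ell+1$ dummy steps, an uncut path from $o$, and at most $\ell+1$ further dummy steps. By (11) and Proposition 2, the sum in (G2) is at most $C\sum_{r\le L}\lambda^{-r}W_o^{(r)}$. Proposition 7 follows as before.

The proof of Theorem 8 now applies to the new graph. Each cut symbol changes the total distortion by at most $d_{\max}$. Since the functions are balanced, summing out the dummy bits from $\tilde P$ leaves the distribution (1) of the remaining original nodes. Its logarithm differs from $\ln P$ by at most $2\beta$ for each cut or removed node. Discarding the dummy bits and averaging over the encoder's random choices can only decrease the relative entropy. ∎

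Letting $\epsilon$ tend to zero slowly enough gives a quantizer whose distortion tends to $D_0(t)$ under the DE conditions alone.

## VI. Conclusion and Future Work

For bounded degrees, a bounded distortion measure and finite $t$, the DE conditions of [1] guarantee the distortion of an efficient quantizer that uses only BP marginals and hard decisions. When the EXIT curve has finite slope, the error is exponentially small in the sweep depth throughout the range (10). Otherwise, dummy trees give the same conclusion with an arbitrarily small loss. A degree distribution that satisfies these conditions therefore comes with a proof of its distortion performance.

The proof relies on the incremental update. It does not cover parallel BP iterations, a depth $L$ that stays fixed as $n\to\infty$, or the greedy decimator. It also does not show that the quantizer and the TPQ return nearby codewords when given the same random numbers. These questions remain open here, as does the determination of constants that are useful at practical block lengths.

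## Appendix: Proofs

### A. Proof of Proposition 2

Changing an end bit of $\pi$ affects only one function $\psi_f$. Any two entries of $M_\pi$ therefore have ratio at most $e^{4\beta}$.

For a concatenation with no decimated variable after the first, $M_{\pi\tilde\pi}=M_\pi JM_{\tilde\pi}$. Here $J$ is a positive diagonal matrix whose diagonal entries have ratio at most $e^{2(1+\Delta\beta)}$. Up to constant factors, $\|M_\pi JM_{\tilde\pi}\|$ equals $\|M_\pi\|\|J\|\|M_{\tilde\pi}\|$, and $\det J$ equals $\|J\|^2$. Determinants multiply, so 1) follows. If a variable after the first is decimated, all terms in 1) vanish.

The covariance of two signs is four times the determinant of their joint probability matrix. The same estimate for diagonal factors then gives 2).

For 3), take $g=\tilde g=0$. The bits along the path form a two-state Markov chain. Given all other bits, each bit has a field of size at most $1+\Delta\beta$. All transition probabilities are therefore at least some constant $c\in(0,1/2)$. The covariance of the end bits is at most $(1-2c)^r$ in absolute value, and 2) gives the claim. ∎

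### B. Proof of Proposition 3

By Pinsker's inequality, nested $\sigma$-fields $\mathcal G\subseteq\mathcal H$ and a sign $x$ satisfy
$$\mathrm E\big(\mathrm E[x\mid\mathcal H]-\mathrm E[x\mid\mathcal G]\big)^2\le2\big(I(x;\mathcal H)-I(x;\mathcal G)\big).\tag{18}$$

*Part 1).* By (3) and Dini's theorem, $I_\ell^+-I_\ell^-\to0$ uniformly on $[0,1]$.

Reveal the bits at depth $\ell$ below just one child factor node of the root. By (18), the mean-square change in the root's conditional mean is at most $2(I_\ell^+-I_\ell^-)$. That mean is the hyperbolic tangent of a sum of $d_{\mathsf b}$ bounded messages, and only one of them has changed. The upper and lower versions of this message therefore differ by $O(I_\ell^+-I_\ell^-)$ in mean square.

For an undecimated $v$, $\mu_v^\pm$ is the hyperbolic tangent of a sum of $d_{\mathsf b}-1$ such messages. For a decimated $v$, the two means agree. This proves the first claim. The second follows because $\mu_v^\infty$ is the conditional mean of $\mu_v^+$ given all data at and below $v$.

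*Two properties of $a_r$.* By part 1), each $a_r$ is a uniform limit of polynomials in $\theta$, and so is continuous.

Next, the weight of a path does not involve the descendants of its last variable $v$. Given $x_v$, these descendants are independent of the rest of the tree. By (F2), the expected sum of the squared weights of paths descending from $v$ does not depend on $x_v$. Proposition 2 now gives
$$C_1^{-1}a_ra_s\le a_{r+s}\le C_1a_ra_s.\tag{19}$$

*The slope.* Fix $\theta<1$ and a depth $r_1$. Add to the data at time $\theta$ only those bits within depth $r_1$ whose times lie in $(\theta,\theta+s]$.

Given the data, each undecimated non-root variable $v$ within this depth is the only one added with probability $s/(1-\theta)+O(s^2)$, independently of the bits. In that case the conditional mean of the root bit $x_o$ changes, in mean square, by
$$\frac{\operatorname{Cov}(x_o,x_v\mid\text{data})^2}{\operatorname{Var}(x_v\mid\text{data})}\ge c\,\kappa_\pi^2,$$
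where $\pi$ is the path from $o$ to $v$. The inequality follows from part 2) of Proposition 2, applied at finite depth and passed to the limit. It is trivial if an inner variable is decimated.

Apply (18), let $s\downarrow0$, and then let $r_1\to\infty$. This yields
$$\sum_{r\ge1}a_r(\theta)\le C\liminf_{s\downarrow0}\frac{I(\theta+s)-I(\theta)}{s}.\tag{20}$$

*Part 2).* The curve $I$ is monotone, so the right side of (20) is finite for almost every $\theta$. At such a point $a_r\to0$. If some $a_r$ exceeded $C_1$ there, (19) would give $a_{jr}/C_1\ge(a_r/C_1)^j\to\infty$. Thus $a_r\le C_1$ almost everywhere, and by continuity everywhere.

*Part 3).* With finite slope, (20) gives $a_r(\theta)\to0$ for every $\theta<1$. Also $a_r(1)=0$ for $r\ge1$. Each $\theta$ thus has a neighborhood on which $C_1a_r<1/8$ for some $r\ge1$. By (19), $C_1a_{jr}\le(C_1a_r)^j$, so the same bound holds for all multiples of $r$. Take a finite subcover of $[0,1]$, and let $r_0$ be a common multiple of the corresponding lengths. ∎

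### C. Proof of Proposition 6

Root the tree $\mathcal N_o^{(2L)}$ at $o$. Name each node by its *address*, the sequence of child sockets leading to it. Expand $W_o^{(r)}(\theta)^q$ as a sum over tuples $(\pi_1,\dots,\pi_q)$ of paths of length $r$.

*Division into blocks.* Let $s_k$ be the depth of the last variable that $\pi_k$ shares with $\pi_1,\dots,\pi_{k-1}$, and put $s_1=0$. Skip the next $\ell+1$ steps of $\pi_k$, or as many as remain. Divide the rest into
$$j_k=\big\lfloor\max(r-s_k-\ell-1,\,0)/r_0\big\rfloor$$
blocks and a remainder shorter than $r_0$.

A tube extends at most $\ell+1$ steps beyond the variables of its own block. No factor node of an earlier path or tube therefore descends from the variable at which the blocks of $\pi_k$ begin. In particular, the tubes of distinct blocks have no factor address in common.

Call a block *defective* if its tube would contain a removed factor node. On $\mathcal E$, at most one removed node is adjacent to $\mathcal N_o^{(2L)}$, because its cycle lies within distance $7L$ of $o$ in the original graph. That node has at most $\Delta$ sockets, so at most $\Delta$ blocks are defective. Let $\mathcal D$ be the set of their positions in the tuple. There are at most $(qL+1)^\Delta$ possibilities for $\mathcal D$.

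*Passage to the beliefs.* Let $U$ be the smallest subtree containing the paths and the tubes of the non-defective blocks. Then $U\subseteq\mathcal N_o^{(2L)}$ and $|U|\le CqL\le A$.

Use part 1) of Proposition 2 to split each path. Use part 3) on its first $s_k$ steps, (9) on its non-defective blocks, and $\kappa\le1$ on its other pieces. The beliefs on the tubes are marginals of $\tau_U$. Jensen's inequality therefore gives, on the event in the definition of $W_o^{(r)}(\theta)$,
$$\prod_k\kappa_{\pi_k}^2\le C^q\prod_k\rho^{2s_k}\cdot\mathrm E_{\tau_U}\Big[\prod_{\pi\notin\mathcal D}F_\pi\Big].\tag{21}$$
The last product is over the non-defective blocks.

*Passage to the reference tree.* Condition on the graph, the functions and the times. The product of the $F_\pi$ is then a fixed nonnegative function of the bits in $U$. The number of steps up to time $\theta$ is also fixed. On the event in question, $\tau_U$ is the belief of the stopped process. By Proposition 5, taking the expectation of (21) on this event lets us replace $\tau_U$ by twice the distribution (2). Averaging also over the functions and the times gives the law of the reference tree, conditioned on the shape of $U$.

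It remains to average over the graph. For fixed addresses and fixed $\mathcal D$, reveal $U$ by pairing one socket at a time. On the event being bounded, no node is met twice. The probability of landing in a prescribed socket of a new factor node of a prescribed type is at most $1+O(|U|/n)$ times its probability on the reference tree. Since $|U|^2=o(n)$, each shape has at most twice its probability on that tree. Consequently,
$$\mathrm E\big[W_o^{(r)}(\theta)^q\big]\le C^q\sum_{\mathcal D}\ \mathrm E_{\rm tree}\sum_{\pi_1,\dots,\pi_q}\ \prod_k\rho^{2s_k}\prod_{\pi\notin\mathcal D}F_\pi .\tag{22}$$

*Summation on the tree.* Fix $\mathcal D$, and sum over $\pi_q,\pi_{q-1},\dots,\pi_1$ in this order. Given the earlier paths and $s_k$, there are at most $q$ choices for the last shared variable. The skipped steps and the remainder together allow a bounded number of choices.

Sum the blocks of $\pi_k$ from the last to the first. At each stage, the remaining terms do not involve the descendants of the first variable $v$ of the current block. Given $x_v$, those descendants are independent of the rest of the tree. By (8), a block outside $\mathcal D$ therefore contributes at most $1/2$. A block in $\mathcal D$ contributes at most $\Delta^{2r_0}$, so these blocks cost one constant factor in total.

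Apart from that factor, each path contributes at most
$$Cq\sum_{s=0}^r\rho^{2s}\,2^{-(r-s)/r_0}\le CqL\lambda^r .$$
Since $(qL+1)^\Delta\le2^q$ for large $n$, substitution in (22) proves the proposition. ∎

## References

[1] Q. Wang, C. He, and L. Jiang, "Analytical framework of LDGM-based iterative quantization with decimation," arXiv:1309.2870, 2013.

[2] Q. Wang and C. He, "Design and analysis of LDGM-based codes for MSE quantization," arXiv:0801.2423, 2008.

[3] T. Filler and J. Fridrich, "Binary quantization using belief propagation with decimation over factor graphs of LDGM codes," arXiv:0710.0192, 2007.

[4] M. J. Wainwright, E. Maneva, and E. Martinian, "Lossy source compression using low-density generator matrix codes: Analysis and algorithms," *IEEE Trans. Inf. Theory*, vol. 56, no. 3, 2010.

[5] V. Aref, N. Macris, and M. Vuffray, "Approaching the rate-distortion limit with spatial coupling, belief propagation and decimation," arXiv:1307.5210, 2013.

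[6] S. B. Korada and R. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[7] A. Montanari, F. Ricci-Tersenghi, and G. Semerjian, "Solving constraint satisfaction problems through belief propagation-guided decimation," in *Proc. Allerton Conf.*, 2007.

[8] E. Martinian and J. S. Yedidia, "Iterative quantization using codes on graphs," in *Proc. Allerton Conf.*, 2003.

[9] A. Chatterjee, A. Coja-Oghlan, M. Kang, L. Krieg, M. Rolvien, and G. B. Sorkin, "Belief propagation guided decimation on random $k$-XORSAT," in *Proc. ICALP*, 2025.

[10] "Sampling from the antiferromagnetic Potts model via masked diffusions and belief propagation," arXiv:2612.45123.

[11] A. El Alaoui, A. Montanari, and M. Sellke, "Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization," in *Proc. IEEE FOCS*, 2022.

[12] D. Nam, A. Sly, and L. Zhang, "Ising model on trees and factors of IID," *Commun. Math. Phys.*, vol. 389, pp. 1009–1046, 2022.

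[13] OpenAI, "The sharp factor-of-IID threshold for the free Ising model on regular trees," preprint, github.com/openai/math, 2026.

[14] S. P. Jordan, Q. T. Nguyen, and L. Zhou, "Regev's reduction reaches reconstruction," arXiv:2611.10283, 2026.

[15] M. Welling and Y. W. Teh, "Belief optimization for binary networks: A stable alternative to loopy belief propagation," in *Proc. UAI*, 2001.

[16] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. IEEE FOCS*, 2022.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.
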